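# Sharp Limits of Repeated Calibration in Conformal Full Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal methods for full ranking calibrate rank intervals from the relative order of $n$ items. Their guarantees on the false coverage proportion (FCP) contain errors of order roughly $n^{-1/2}$. We ask how far these errors can be reduced with $K$ disjoint, separately sorted lists of $n$ items. We consider thresholds on the rank-adaptive score and iid items whose prediction–outcome copula density lies in $[1/L,L]$. For all $n$ and $K$, the minimax value of $\mathbb E|\mathrm{FCP}-\alpha|$ has order

$$\rho=\frac1{\sqrt{n\min\{n,\log(eK)\}}},$$

provided the test pool has at least a constant multiple of $\rho^{-2}$ items. Polynomially many lists therefore gain only a factor of order $\sqrt{\log n}$, and no number of lists improves on order $1/n$. The lower bound holds in every total-variation neighborhood of every law with a copula density. It comes from a periodic perturbation whose phase relative order cannot reveal. A signed modification of Distribution-informed Conformal Ranking (DCR) attains the rate, whereas pooling DCR across lists can leave undercoverage of order $n^{-1/2}$.

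## 1 Introduction

A ranking model is more useful when each predicted position comes with a range of plausible true positions. Calibrating such ranges is difficult when an assessor can sort a batch of items but cannot locate them in the full pool. TCPR handles the missing positions with high-probability rank envelopes (Fermanian et al., 2025). DCR averages over their uniform-interleaving reference law (Liao et al., 2026; Anonymous, 2026).

The FCP certificate for DCR (Anonymous, 2026, Theorem 4.2) has two main sources of error. One is ordinary sampling error. The other is a transport radius, which pays for not knowing the absolute ranks. With a large test pool, both have order $n^{-1/2}$ up to logarithms. A single list therefore cannot show whether the second is a real obstacle or a feature of the analysis.

We separate the two by repeating the calibration experiment. Suppose that $K$ assessors each sort a different batch of $n$ items from the same population. The case $K=1$ is the design of TCPR and DCR. Sampling error falls to $(nK)^{-1/2}$. One might expect rank uncertainty to disappear too, because every item carries a prediction, and items with similar predictions could serve as landmarks for aligning the lists.

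We show that this expectation fails. For worst-case control of the FCP, $K$ lists of length $n$ are worth one list of length $n\min\{n,\log(eK)\}$, up to constants. Our contributions are as follows:

- **A lower bound for every threshold rule.** For the rank-adaptive score and large test pools, an FCP error of order $\rho$ is unavoidable in every neighborhood of every iid model with a copula density. This includes the Gaussian mechanism used to evaluate DCR.
- **A matching method.** Signed reference weights attain order $\rho$ for all $n,K$ when the copula density is bounded above and below and the test pool is large. For $K\ge2$ they also give an FCP certificate that needs only a uniformly random partition.
- **A separation from DCR.** On some laws in the same class, pooled DCR undercovers by order $n^{-1/2}$ even with infinitely many lists.

## 2 Related Work

**Conformal prediction for ranks.** TCPR and DCR use one sorted list. Anonymous (2026) gives finite counterexamples to the exact validity of DCR and upper bounds on its error under local conditions. Our lower bound applies to every rule for choosing the threshold. Lee & Ren (2026) study orders among test items when calibration outcomes are observed, which is a different information structure.

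**Binomial mixtures.** The closest rates come from learning populations of parameters. From $K$ independent binomial counts with $n$ trials each, the mixing law can be learned in Wasserstein distance at rate $1/n$ when $n=O(\log K)$ (Tian et al., 2017). The rate is $(n\log K)^{-1/2}$ in a further range, $n=O(K^{2/9-\epsilon})$ (Vinayak et al., 2019). We borrow their strategy of approximating by polynomials with controlled Bernstein coefficients.

Their theorems do not transfer. A sorted list reveals a joint order and a prediction for every member, so matching binomial moments does not make two laws indistinguishable. In the other direction, the ranks within a list are dependent, and covering all $K$ requires a coefficient bound with no polynomial prefactor.

**Order information and analytic tools.** Rank patterns of unbounded length determine a copula (Hoppen et al., 2013), and related sampling arguments reconstruct monotone paths (Chang et al., 2017). Here the list length is limited and the predictions themselves are observed. A band-limited density has uniform fractional parts at fine scales, a classical fact in quantization theory (Widrow et al., 1996). Our lower bound applies this idea to the common translation of a whole list. The upper bound uses Selberg's majorants (Vaaler, 1985), the spectral structure of the Bernstein–Durrmeyer operator (Derriennic, 1981; Berens & Xu, 1991), and monotone rearrangement (Chernozhukov et al., 2010).

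## 3 Calibration from Several Sorted Lists

The pool has $N=nK+m$ items: $K$ disjoint calibration lists of length $n$, and $m\ge1$ test items. Item $i$ has prediction $\widehat y_i$, outcome $Y_i$, predicted pool rank $\widehat R_i$, and true pool rank $R_i$. We observe all predictions, the list memberships, and the true rank $r_i\in[n]$ of each calibration item within its own list. A *threshold rule* is any possibly randomized function $T$ of these observations.

Unless stated otherwise, we use the rank-adaptive (RA) score $s_i(j)=|j-\widehat R_i|/N$. Put

$$C_i(t)=\{j\in[N]:s_i(j)\le t\},\qquad \mathrm{FCP}(t)=\frac1m\sum_{i\text{ test}}\mathbb I\{R_i\notin C_i(t)\}.$$

Throughout, $\rho=(n\min\{n,\log(eK)\})^{-1/2}$.

**Assumption 3.1 (Independent items).** The pairs $(\widehat y_i,Y_i)$ are iid with continuous marginal CDFs. Their probability transforms $(X_i,U_i)$ have a joint density $c$ on $[0,1]^2$, called the copula density.

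For $L>1$, let $\mathcal P_L$ be the class of these laws with $1/L\le c\le L$. The upper bound on $c$ plays the role of the local-mass condition in the analysis of DCR.

**Reference averaging.** Define

$$b_{r,n}(u)=\binom{n-1}{r-1}u^{r-1}(1-u)^{n-r},\qquad \beta_{r,n}=n\,b_{r,n}.$$

Given $(X_i,U_i)$, the rank $r_i$ equals $r$ with probability $b_{r,n}(U_i)$. The $\mathrm{Beta}(r,n+1-r)$ density $\beta_{r,n}$ is the large-pool limit of DCR's reference kernel. Write

$$(\mathcal Bg)(u)=\sum_{r=1}^n g(r)b_{r,n}(u),\qquad (\mathcal Rf)(r)=\int_0^1f\beta_{r,n},\qquad \Lambda_n=\mathcal B\mathcal R.$$

In this limit, DCR applies $\mathcal R$ to the indicator of a miss. Its conditional mean is that indicator blurred by $\Lambda_n$. We replace the indicator with a polynomial majorant and undo the blur before averaging. Below, $\mathrm{TV}$ denotes the total variation of a function on $[0,1]$ or of a finite sequence.

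**Proposition 3.2 (Signed reference weights).** *Let $0\le d\le n/4$ be an integer, and let $A$ be a closed interval meeting $[0,1]$. There is a polynomial $p_A$ of degree at most $d$ such that, on $[0,1]$,*

$$p_A(u)\ge\mathbb I\{u\notin A\},\qquad \int_0^1\big(p_A(u)-\mathbb I\{u\notin A\}\big)du\le\frac\pi{d+1},\qquad \mathrm{TV}(p_A)\le30.\tag{1}$$

*With $V=30e^{10d^2/n}$, the weights $g_A=\mathcal R\Lambda_n^{-1}p_A$ satisfy*

$$\mathcal Bg_A=p_A,\qquad \mathrm{TV}(g_A)\le V,\qquad \|g_A\|_\infty\le2V.\tag{2}$$

The inverse is taken on polynomials of degree at most $d$, where it is diagonal in the Legendre basis. From now on $d=\lfloor1/(7\rho)\rfloor$, so that

$$\frac1{d+1}\le7\rho,\qquad V\le30(eK)^{1/4}.\tag{3}$$

**Algorithm 1 (Signed reference calibration).**

1. For each calibration item, let $\widehat x_i$ be the fraction of test predictions that are at most $\widehat y_i$. Put $A_i(t)=[\widehat x_i-t,\widehat x_i+t]$.
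2. Estimate miscoverage by
$$\widehat H(t)=\frac1{nK}\sum_{i\text{ calibration}}g_{A_i(t)}(r_i).\tag{4}$$
3. Set $T_S=\int_0^1\mathbb I\{\widehat H(t)>\alpha\}\,dt$, and return the sets $C_i(T_S)$.

The integral replaces a quantile because $\widehat H$ need not be monotone.

## 4 Lower Bounds and Matching Guarantees

### 4.1 A barrier near every model

**Theorem 4.1 (Local lower bound).** *Fix $\alpha,\eta\in(0,1)$ and any copula density $c$. There are $\kappa,C>0$, depending only on $(\alpha,\eta,c)$, such that for all $n,K\ge1$ there are copula densities $c_+,c_-$ with the following properties. Here $\Pr_\pm$ refers to Assumption 3.1 with density $c_\pm$ and any common continuous marginals.*

1. *$\|c_\pm-c\|_1\le\eta$. If $c$ is continuous on $[0,1]^2$, then also $\|c_\pm-c\|_\infty\le\eta$.*
2. *If $m\ge C\rho^{-2}$, every threshold rule satisfies*
$$\Pr\nolimits_+\{\mathrm{FCP}(T)\ge\alpha+\kappa\rho\}+\Pr\nolimits_-\{\mathrm{FCP}(T)\le\alpha-\kappa\rho\}\ge1-\eta.\tag{5}$$
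3. *If $\log(eK)\ge n$, the observations have exactly the same law under $\Pr_+$ and $\Pr_-$.*

Suppose a rule guarantees $\mathrm{FCP}\le\alpha$ with probability $1-\delta$ throughout the neighborhood. By (5), it overcovers by at least $\kappa\rho$ under $\Pr_-$, with probability at least $1-\delta-\eta$. The center of the neighborhood can be the Gaussian mechanism of Anonymous (2026), at any fixed positive noise level.

The construction makes predictions depend weakly on the phase of the outcome on a fine periodic grid. Translating all outcomes in a list by half a period reverses that dependence and preserves their order. The two laws differ by this reversal, which moves mass across the endpoints of the prediction intervals.

### 4.2 The minimax rate

**Theorem 4.2 (Sharp rate for all $n$ and $K$).** *Fix $\alpha\in(0,1)$ and $L>1$. There are $\kappa,C>0$, depending only on $(\alpha,L)$, such that for all $n,K,m\ge1$,*

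$$\sup_{P\in\mathcal P_L}\mathbb E_P|\mathrm{FCP}(T_S)-\alpha|\le C(\rho+m^{-1/2}).\tag{6}$$

*If $m\ge C\rho^{-2}$, then*

$$\inf_T\sup_{P\in\mathcal P_L}\mathbb E_P|\mathrm{FCP}(T)-\alpha|\ge\kappa\rho.\tag{7}$$

For large test pools, the theorem gives the following orders.

| Calibration information | Minimax FCP error over $\mathcal P_L$ |
|---|---|
| One list of length $n$ | $n^{-1/2}$ |
| $n^a$ lists of length $n$, for fixed $a>0$ | $(n\log n)^{-1/2}$ |
| At least $e^n$ lists of length $n$ | $n^{-1}$ |
| One list of length $nK$ | $(nK)^{-1/2}$ |

Rank uncertainty is thus the binding constraint once calibration is repeated. Reaching error of order $1/n$ takes order $n^2$ items sorted together, but exponentially many items sorted in batches of $n$.

### 4.3 A certificate without density conditions

The signed weights also certify the FCP for an arbitrary fixed pool. Suppose the sets $C_i(t)$ are nonempty integer intervals, as they are for the RA and value-adaptive scores with $t\ge0$. Put $u_j=(j-1)/(N-1)$. In this subsection, compute (4) with $A_i(t)$ equal to the convex hull of $\{u_j:j\in C_i(t)\}$.

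For a nonempty finite grid $\mathcal T$ chosen before the partition, and $\delta\in(0,1)$, define

$$e_\delta=8V\sqrt{\frac{|\mathcal T|}{K\delta}}+\sqrt{\frac{\log(4|\mathcal T|/\delta)}{2m}},\qquad T_C=\min\{t\in\mathcal T:\widehat H(t)+e_\delta\le\alpha\}.$$

If no grid point qualifies, set $T_C=+\infty$.

**Theorem 4.3 (Distribution-free certificate).** *Let $K\ge2$.*

1. *Fix the scores and true ranks, and assign items uniformly at random to the lists and the test set. With probability at least $1-\delta$, $\mathrm{FCP}(t)\le\widehat H(t)+e_\delta$ for all $t\in\mathcal T$. On this event, $\mathrm{FCP}(T_C)\le\alpha$.*
2. *Suppose Assumption 3.1 holds with $c\le L$. Use RA and $\mathcal T=\{0,1/n,\dots,1\}$, and let $K\ge n^6$ and $m\ge n^3$. With probability at least $1-2\delta$,*
$$\alpha-C\rho\le\mathrm{FCP}(T_C)\le\alpha,$$
*where $C$ depends only on $(L,\delta)$.*

In the regime of part 2, the conservatism forced by Theorem 4.1 is therefore attained by a rule that is valid for every pool.

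### 4.4 Pooling DCR is insufficient

*Pooled DCR* gives a calibration item of relative rank $r$ the reference law of the $r$th smallest element of a uniform $n$-subset of $[N]$. It maps this law through $s_i$ and averages the resulting CDFs over all $nK$ items to obtain $G$. It returns $T_D=\inf\{t:G(t)\ge q\}$. We allow any level $q\le1$ in $[1-\alpha,1-\alpha+1/n]$, which includes the conformal corrections for sample sizes $n$ and $nK$.

**Proposition 4.4 (Persistent undercoverage).** *Fix $\alpha\in(0,1)$ and $L>1$. There is $\kappa>0$ such that, for each sufficiently large $n$, some law in $\mathcal P_L$ satisfies*

$$\Pr\{\mathrm{FCP}(T_D)\ge\alpha+\kappa n^{-1/2}\}\to1\qquad\text{as }K,m\to\infty.$$

On the same law and in the same limit, Algorithm 1 has expected error $O(1/n)$.

## 5 Conclusion

The cost of latent ranks in conformal full ranking remains after sampling error has been removed. Over $\mathcal P_L$, the $n^{-1/2}$ scale in the DCR certificate can be improved by only a factor of order $\sqrt{\log n}$ with polynomially many repetitions. Unlimited repetition reaches order $1/n$ and stops there. Signed reference weights attain the optimal order throughout.

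**Limitations.** The lower bound concerns the realized FCP of RA threshold rules. It does not give the minimax error of marginal coverage, where errors of opposite sign can cancel. Overlapping or adaptively chosen lists fall outside the model, and smoothness assumptions may permit faster rates. The certificate is shown to be rate-optimal only in the regime of Theorem 4.3(2). Constants are not optimized, and no empirical advantage is claimed.

## A Proofs

### A.1 From pool ranks to population ranks

Under Assumption 3.1, write $H(t)=\Pr\{|U-X|>t\}$.

**Lemma A.1.** *If $c\le L$, then $H$ is $2L$-Lipschitz and*

$$\mathbb E\sup_t|\mathrm{FCP}(t)-H(t)|\le(1+4L)\sqrt{\pi/(2m)}.$$

*Proof.* The region $\{t<|u-x|\le t'\}$ in the unit square has area at most $2(t'-t)$, which gives the Lipschitz bound.

Let $F_N^X,F_N^U$ be the pool empirical CDFs, and put $\zeta=\|F_N^X-\mathrm{id}\|_\infty+\|F_N^U-\mathrm{id}\|_\infty$. The score $s_i(R_i)=|F_N^U(U_i)-F_N^X(X_i)|$ is within $\zeta$ of $|U_i-X_i|$. Let $H_m$ be the empirical survival function of $|U_i-X_i|$ on the test items. Then $H_m(t+\zeta)\le\mathrm{FCP}(t)\le H_m(t-\zeta)$, so the supremum is at most $\|H_m-H\|_\infty+2L\zeta$.

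By the DKW inequality, an empirical CDF of $k$ iid observations has uniform error above $z$ with probability at most $2e^{-2kz^2}$ (Massart, 1990). Its expected uniform error is therefore at most $\sqrt{\pi/(2k)}$. Apply this three times and use $N\ge m$. □

### A.2 A phase hidden from relative order

Let $w(s)=(\sin(\pi s)/(\pi s))^2$. This is a probability density, and $w,w',w''$ are bounded and $O(s^{-2})$ at infinity. Its CDF $F$ is continuous and strictly increasing. Write $Q=F^{-1}$.

**Lemma A.2 (Hidden phase).** *Let $\xi_1,\dots,\xi_k$ be iid with density $w$, and let $M>0$. Put $\Delta=(\xi_i-\xi_1)_{i=2}^k$ and $\Theta=M\xi_1\bmod1$. The total-variation distance between the laws of $(\Delta,\Theta)$ and $(\Delta,\Theta+\frac12\bmod1)$ is at most*

$$2\sum_{j\ge1}\exp\!\Big(-\frac{3j^2M^2}{2k}\Big).\tag{8}$$

*If $M\ge k$, then $\Theta$ is uniform and independent of $\Delta$, so the distance is zero.*

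*Proof.* The density of $(\Delta,\xi_1)$ at $(v,s)$ is $f_v(s)=\prod_{i=1}^kw(s+v_i)$, with $v_1=0$. When $k=1$, omit $v$ and the integrals over it. Put $\widehat f_v(\nu)=\int f_v(s)e^{2\pi\mathrm i\nu s}ds$.

The function $f_v$ is entire and decays at least quadratically on every horizontal strip. For $\nu>0$, shift the contour to $\operatorname{Im}s=y>0$, take absolute values, and integrate over $v$. This gives

$$\int|\widehat f_v(\nu)|\,dv\le e^{-2\pi\nu y}\Big(\int|w(s+\mathrm iy)|\,ds\Big)^k.$$

Since $\sin(\pi s)/(\pi s)=\int_{-1/2}^{1/2}e^{2\pi\mathrm is\tau}d\tau$, Plancherel's identity gives

$$\int|w(s+\mathrm iy)|\,ds=\int_{-1/2}^{1/2}e^{-4\pi y\tau}d\tau=\frac{\sinh(2\pi y)}{2\pi y}.$$

Hence, for every $z>0$,

$$\int|\widehat f_v(\nu)|\,dv\le e^{-\nu z}\Big(\frac{\sinh z}z\Big)^k.\tag{9}$$

If $\nu\ge k$, letting $z\to\infty$ shows that the left side is zero. In general, use $\sinh z/z\le e^{z^2/6}$ and take $z=3\nu/k$ to bound it by $e^{-3\nu^2/(2k)}$. Negative frequencies follow by conjugation.

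As a function of $\theta$, the density of $(\Delta,\Theta)$ at $(v,\theta)$ has Fourier coefficients $\widehat f_v(jM)$, $j\in\mathbb Z$. The preceding bound makes them absolutely summable for almost every $v$. The term $j=0$ is the density of $\Delta$ together with an independent uniform phase.

The total-variation distance to this product law is thus at most $\frac12\sum_{j\ne0}\int|\widehat f_v(jM)|\,dv$. This quantity vanishes when $M\ge k$ and is always at most half of (8). The product law is invariant under rotation of the phase, so the triangle inequality finishes the proof. □

### A.3 The two laws

*Proof of Theorem 4.1.* Common marginal transformations almost surely preserve ranks and cannot increase total-variation distance. We may therefore take uniform marginals, with $\widehat y_i=X_i$.

**Step 1: approximate the center by a mixture of order statistics.** For $\varepsilon\in(0,1)$ and an integer $\ell\ge1$, put $\widetilde c=(1-\varepsilon)c+\varepsilon$ and

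$$h_j(x)=\int_0^1\widetilde c(x,v)\beta_{j,\ell}(v)\,dv,\qquad c_0(x,u)=\frac1\ell\sum_{j=1}^\ell h_j(x)\beta_{j,\ell}(u).$$

Each $h_j$ is a probability density with $h_j\ge\varepsilon$. Since $\sum_j\beta_{j,\ell}=\ell$, we also have $\sum_jh_j=\ell$. Thus $c_0$ is a copula density bounded by $\ell$.

We have $c_0(x,\cdot)=\Lambda_\ell\widetilde c(x,\cdot)$. The operator $\Lambda_\ell$ averages over a binomial draw followed by a beta draw, and the mean squared distance of the result from $u$ tends to zero uniformly in $u$. Hence $c_0\to\widetilde c$ uniformly as $\ell\to\infty$ when $c$ is continuous on the square. In general the convergence holds in $L^1$, because $\Lambda_\ell$ is an $L^1$ contraction and continuous functions are dense.

Fix $\varepsilon\le\eta/2$ and then $\ell$ so that $\|c_0-c\|_1\le\eta/2$, with the same bound in the uniform norm if $c$ is continuous. Choose $t_0\in(0,1)$ such that $|U-X|>t_0$ has probability $\alpha$ under $c_0$.

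**Step 2: add a periodic perturbation.** Fix an interval $J=[s_0,s_1]$ of positive length such that

$$F(J)\subset\big(t_0,\min\{1,2t_0\}\big),\qquad w_0:=\min_Jw>0.$$

This is possible because the zeros of $w$ are isolated. Let

$$M\ge M_0:=\max\{1,\ 2/|J|,\ \|w''\|_1/(\pi w_0)\},$$

and put $J_M=[s_0,s_0+\lfloor M|J|\rfloor/M]$. Then $J_M\subset J$ and $|J_M|\ge|J|/2$.

For $x\in F(J_M)-t_0$, define $s(x)=Q(x+t_0)$ and $a(x)=\varepsilon w_0/w(s(x))$. Elsewhere put $a(x)=s(x)=0$. Then $0\le a\le\varepsilon$, and $0<x<t_0$ on the support of $a$. The substitution $dx=w(s)\,ds$ gives, for bounded $\phi$,

$$\int_0^1a(x)\phi(s(x))\,dx=\varepsilon w_0\int_{J_M}\phi(s)\,ds.\tag{10}$$

Generate one item as follows.

1. Draw $\ell$ independent values from $w$ and an independent uniform index $j\in[\ell]$. Let $\xi$ be the $j$th smallest value, and set $U=F(\xi)$.
2. Set $\theta=M\xi$ under $\Pr_+$ and $\theta=M\xi+\frac12$ under $\Pr_-$, both modulo one.
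3. Draw $X$ from the density $h_j(x)+a(x)\sin\big(2\pi(\theta-Ms(x))\big)$.

The last function is nonnegative because $h_j\ge\varepsilon$. It integrates to one by (10), since $J_M$ consists of whole periods. The joint density of $(X,U)$ is

$$c_\pm(x,u)=c_0(x,u)\pm a(x)\sin\big(2\pi M(Q(u)-s(x))\big).\tag{11}$$

The variable $\xi$ has density $w$, so $U$ is uniform. By Lemma A.2 with $k=1$, $M\xi\bmod1$ is uniform. The perturbation in (11) therefore integrates to zero in $u$, and $X$ is uniform too. Thus $c_\pm$ are copula densities bounded by $\ell+1$, and part 1 holds.

**Step 3: separate the miscoverage probabilities.** On the support of $a$, the event $|u-x|>t_0$ is exactly $Q(u)>s(x)$. With $\omega=2\pi M$, equations (10) and (11) give

$$H_\pm(t_0)=\alpha\pm\varepsilon w_0\int_{J_M}I(s)\,ds,\qquad I(s)=\int_0^\infty w(s+v)\sin(\omega v)\,dv.$$

For $s\in J$, two integrations by parts and the choice of $M_0$ yield

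$$I(s)=\frac{w(s)}\omega-\frac1{\omega^2}\int_0^\infty w''(s+v)\sin(\omega v)\,dv\ge\frac{w_0}{2\omega}.$$

With $\gamma=\varepsilon w_0^2|J|/(8\pi)$, it follows that

$$H_+(t_0)\ge\alpha+\gamma/M,\qquad H_-(t_0)\le\alpha-\gamma/M.\tag{12}$$

**Step 4: compare the observations.** One list uses $k=\ell n$ draws from $w$. Their differences $\Delta$ determine their complete order. Together with the indices $j$, they therefore determine which draws are selected and all the ranks $r_i$. The differences and the phase of the first draw determine every phase used to generate the predictions.

Consequently, a single Markov kernel produces the observed list from $(\Delta,\Theta)$ under $\Pr_+$ and from $(\Delta,\Theta+\frac12)$ under $\Pr_-$. The lists are independent. The test predictions are independent of the lists and are iid uniform under both laws. The distance between the two laws of all observations is thus at most $K$ times the distance in Lemma A.2.

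Take $M=b/\rho$ with a constant $b\ge\max\{M_0,\ell\}$. If $\log(eK)\ge n$, then $M=bn\ge k$ and the distance is zero. This proves part 3. Otherwise, put $b'=3b^2/(2\ell)\ge1$. By (8), the distance is at most

$$2K\sum_{j\ge1}(eK)^{-b'j^2}\le4K(eK)^{-b'}\le4e^{-b'}.$$

Fix $b$ so that this is at most $\eta/2$. Every threshold rule then satisfies

$$\Pr\nolimits_+\{T\le t_0\}+\Pr\nolimits_-\{T>t_0\}\ge1-\eta/2.\tag{13}$$

**Step 5: pass to the finite pool.** Set $\kappa=\gamma/(2b)$. By Lemma A.1 and Markov's inequality, there is $C$ such that $m\ge C\rho^{-2}$ implies

$$\Pr\nolimits_\pm\{|\mathrm{FCP}(t_0)-H_\pm(t_0)|>\kappa\rho\}\le\eta/4.$$

Outside these events, use (12) and the monotonicity of the FCP. Under $\Pr_+$, $T\le t_0$ implies $\mathrm{FCP}(T)\ge\alpha+\kappa\rho$. Under $\Pr_-$, $T>t_0$ implies $\mathrm{FCP}(T)\le\alpha-\kappa\rho$. Now (13) gives (5). □

### A.4 Inverting the reference blur

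We use Bernstein's inequality: a trigonometric polynomial $P$ of degree at most $d$ satisfies $\|P'\|\le d\|P\|$ in both $L^1$ and $L^\infty$ of the circle (Zygmund, 1959, Chapter X).

*Proof of Proposition 3.2.* For $d=0$, take $p_A=g_A=1$. Assume $d\ge1$, and substitute $u=(1-\cos\theta)/2$.

**Step 1: construct the majorant.** The set $[0,1]\setminus A$ has at most two components. Each corresponds to an arc $E$ of the circle that is symmetric under $\theta\mapsto-\theta$.

Selberg's construction gives an explicit real trigonometric polynomial $P\ge\mathbb I_E$ of degree at most $d$, with $\int_0^{2\pi}(P-\mathbb I_E)=2\pi/(d+1)$ (Vaaler, 1985). Taking its even part preserves these properties and makes it a polynomial in $u$ of degree at most $d$. Since $du=\frac12\sin\theta\,d\theta$, its excess integral over $[0,1]$ is at most $\pi/(2(d+1))$.

With $h=1/d$, Taylor's formula and Bernstein's inequality give

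$$\|P(\cdot+h)-P-hP'\|_1\le\tfrac12h^2\|P''\|_1\le\tfrac12h\|P'\|_1.$$

Therefore

$$\|P'\|_1\le2d\,\|P(\cdot+h)-P\|_1\le2d\Big(\frac{4\pi}{d+1}+\frac2d\Big)\le8\pi+4.$$

The variation over $u\in[0,1]$ is half of $\|P'\|_1$, so it is less than 15. Summing over the components defines $p_A$ and proves (1).

**Step 2: factor the operator.** The integral kernel $n\sum_rb_{r,n}(u)b_{r,n}(v)$ of $\Lambda_n$ is symmetric. Moreover,

$$(\mathcal Ru^j)(r)=\frac{r(r+1)\cdots(r+j-1)}{(n+1)\cdots(n+j)}.$$

For $j<n$, the factorial moments of the binomial law show that $\Lambda_nu^j$ has degree $j$ and leading coefficient

$$\lambda_j(n)=\prod_{i=1}^j\frac{n-i}{n+i}.$$

A self-adjoint operator that preserves each space of polynomials of degree at most $j$ is diagonal in the orthogonal polynomial basis. The shifted Legendre polynomials are therefore eigenfunctions, with eigenvalues $\lambda_j(n)$. They are also eigenfunctions of $\mathcal Dp=-(u(1-u)p')'$, with eigenvalues $j(j+1)$.

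Direct cancellation gives $\lambda_j(l)/\lambda_j(l+1)=1-j(j+1)/(l(l+1))$, and $\lambda_j(l)\to1$ as $l\to\infty$. Thus, on polynomials of degree at most $d$,

$$\Lambda_n^{-1}=\prod_{l\ge n}\Big(I-\frac{\mathcal D}{l(l+1)}\Big)^{-1}.\tag{14}$$

**Step 3: bound each factor in total variation.** Let $p$ have degree at most $d$, and put $P(\theta)=p(u)$ and $\tau=\mathrm{TV}(p)$. In this step, norms are over $[0,\pi]$. Bernstein's inequality still applies to even and odd trigonometric polynomials, and $\|P'\|_1=\tau$.

In the variable $\theta$, $\mathcal Dp$ equals $-P''-P'\cot\theta$, an even trigonometric polynomial of degree at most $d$. Hence

$$\mathrm{TV}(\mathcal Dp)\le d\big(d\tau+\|P'/\sin\theta\|_1\big).$$

On $[1/d,\pi-1/d]$ we have $1/\sin\theta\le\pi d/2$. This interval contributes at most $\pi d\tau/2$ to the last norm.

Subtracting the midrange of $P$ and applying Bernstein's inequality twice gives $\|P''\|_\infty\le d^2\tau/2$. Since $P'(0)=P'(\pi)=0$, it follows that $|P'/\sin\theta|\le\pi d^2\tau/4$. The two end intervals have total length $2/d$ and contribute at most $\pi d\tau/2$. We conclude that

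$$\mathrm{TV}(\mathcal Dp)\le(1+\pi)d^2\,\mathrm{TV}(p)\le5d^2\,\mathrm{TV}(p).$$

Total variation is a norm on polynomials modulo constants, and $\mathcal D$ annihilates constants. For $l\ge n\ge4d$, we have $5d^2/(l(l+1))\le1/2$. Expand each factor in (14) as a Neumann series. Using $(1-z)^{-1}\le e^{2z}$ on $[0,1/2]$ and $\sum_{l\ge n}1/(l(l+1))=1/n$, we obtain

$$\mathrm{TV}(\Lambda_n^{-1}p)\le e^{10d^2/n}\,\mathrm{TV}(p).\tag{15}$$

**Step 4: apply the reference kernel.** Let $f=\Lambda_n^{-1}p_A$, so that $\mathcal Bg_A=\Lambda_nf=p_A$. For uniform order statistics $U_{(1)}<\dots<U_{(n)}$, we have $g_A(r)=\mathbb Ef(U_{(r)})$. By (1) and (15),

$$\mathrm{TV}(g_A)\le\mathbb E\sum_{r<n}|f(U_{(r+1)})-f(U_{(r)})|\le\mathrm{TV}(f)\le V.$$

The average of $g_A$ over $[n]$ is $\int_0^1p_A\in[0,1+\pi]$. Hence $\|g_A\|_\infty\le V+1+\pi\le2V$. □

### A.5 Dependence within a list and the minimax rate

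**Lemma A.3 (List variance).** *Suppose Assumption 3.1 holds with $c\le L$. Let $g(x,r)$ be measurable, with $|g|\le2V$ and $\mathrm{TV}(g(x,\cdot))\le V$ for every $x$. For one list, $Z=n^{-1}\sum_ig(X_i,r_i)$ satisfies $\mathrm{Var}(Z)\le12L^2V^2/n$.*

*Proof.* The Efron–Stein inequality gives $\mathrm{Var}(Z)\le\sum_k\mathbb E(Z-Z_k)^2$ whenever each $Z_k$ does not depend on item $k$ (Boucheron et al., 2013, Theorem 3.1). By symmetry, it suffices to treat $k=n$.

Let $r_i'$ be the ranks among the first $n-1$ items, and put $Z_n=n^{-1}\sum_{i<n}g(X_i,r_i')$. Since $r_i\in\{r_i',r_i'+1\}$,

$$|Z-Z_n|\le\frac{2V+\Gamma}n,\qquad \Gamma=\sum_{i<n}|g(X_i,r_i'+1)-g(X_i,r_i')|.$$

Condition on $U_1,\dots,U_{n-1}$. The $r_i'$ form a fixed permutation, and the $X_i$ are independent with densities at most $L$. The conditional mean of $\Gamma$ is therefore at most

$$L\int_0^1\sum_{r<n}|g(x,r+1)-g(x,r)|\,dx\le LV.$$

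Each summand of $\Gamma$ lies in $[0,V]$, so its conditional variance is at most $LV^2$. Thus $\mathbb E\Gamma^2\le2L^2V^2$, and $\mathbb E(Z-Z_n)^2\le12L^2V^2/n^2$. □

*Proof of Theorem 4.2.* Condition on the test predictions, which are independent of the lists. Then $\widehat x_i=\widehat F(X_i)$ almost surely, where $\widehat F$ is the empirical CDF of the test $X$ values. Put $\zeta=\|\widehat F-\mathrm{id}\|_\infty$.

By (2), the mean of $g_{A_i(t)}(r_i)$ given $(X_i,U_i)$ is $p_{A_i(t)}(U_i)$. By (1) and $c\le L$, its expectation is within $\pi L/(d+1)$ of $\Pr\{|U-\widehat F(X)|>t\}$. This probability is within $2L\zeta$ of $H(t)$.

Lemma A.3 and independence of the lists now bound the conditional root mean squared error of $\widehat H(t)$, for every $t\in[0,1]$, by

$$\sigma:=\frac{\pi L}{d+1}+2L\zeta+\frac{\sqrt{12}\,LV}{\sqrt{nK}}\le C_0L(\rho+\zeta).$$

Here $C_0$ is absolute. The inequality uses (3), the bound $\rho\ge(n\log(eK))^{-1/2}$, and the boundedness of $K^{-1/4}\sqrt{\log(eK)}$.

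Let $t_*\in(0,1)$ solve $H(t_*)=\alpha$. The region $\{|u-x|>t\}$ has area $(1-t)^2$, so $1-t_*\ge\sqrt{\alpha/L}$. Since $c\ge1/L$, for $t\in[0,1]$ we have

$$|H(t)-\alpha|\ge L^{-1}|(1-t)^2-(1-t_*)^2|\ge\mu|t-t_*|,\qquad \mu=\sqrt\alpha\,L^{-3/2}.$$

Also $t_*=\int_0^1\mathbb I\{H(t)>\alpha\}\,dt$. This integrand can differ from the one defining $T_S$ only if $|\widehat H(t)-H(t)|\ge\mu|t-t_*|$. Markov's inequality for the squared error gives, conditionally,

$$\mathbb E|T_S-t_*|\le\int_0^1\min\Big\{1,\frac{\sigma^2}{\mu^2(t-t_*)^2}\Big\}dt\le\frac{4\sigma}\mu.$$

Finally,

$$|\mathrm{FCP}(T_S)-\alpha|\le\sup_t|\mathrm{FCP}(t)-H(t)|+2L|T_S-t_*|.$$

Take expectations, and use Lemma A.1 and $\mathbb E\zeta\le\sqrt{\pi/(2m)}$. This proves (6).

For (7), apply Theorem 4.1 with $c\equiv1$ and $\eta=\min\{1/2,1-1/L\}$. Both laws belong to $\mathcal P_L$, and one of the two probabilities in (5) is at least $1/4$. □

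### A.6 Certification in a fixed pool

*Proof of Theorem 4.3.* Define

$$H_N(t)=\frac1N\sum_{i=1}^N\mathbb I\{R_i\notin C_i(t)\},\qquad W(t)=\frac1N\sum_{i=1}^Np_{A_i(t)}(u_{R_i})-H_N(t).$$

By (1), $W(t)\ge0$.

**Mean.** Given that item $i$ belongs to a specified list, $r_i-1$ is hypergeometric. It counts successes in $n-1$ draws from $N-1$ items, of which $R_i-1$ are successes. Its total-variation distance from $\mathrm{Binomial}(n-1,u_{R_i})$ is at most $4(n-1)/(N-1)$ (Diaconis & Freedman, 1980, Theorem 4), which is at most $4/K$. The weights have oscillation at most $V$, so

$$|\mathbb E\widehat H(t)-H_N(t)-W(t)|\le4V/K.$$

**Variance.** Each list average is the same function of an $n$-subset and has variance at most $4V^2$. Two different lists form a uniform edge of the Kneser graph. Its normalized adjacency operator has, on mean-zero functions, eigenvalues

$$(-1)^j\binom{N-n-j}{n-j}\Big/\binom{N-n}n,\qquad1\le j\le n$$

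(Lovász, 1979). Their absolute values are at most $n/(N-n)\le1/(K-1)$. Each covariance is thus at most $4V^2/(K-1)$, and $\mathrm{Var}(\widehat H(t))\le8V^2/K$.

**Validity.** By Chebyshev's inequality and a union bound, with probability at least $1-\delta/2$,

$$\max_{t\in\mathcal T}|\widehat H(t)-\mathbb E\widehat H(t)|\le4V\sqrt{|\mathcal T|/(K\delta)}.$$

Hoeffding's inequality for sampling without replacement gives $\Pr\{|\mathrm{FCP}(t)-H_N(t)|>z\}\le2e^{-2mz^2}$ (Hoeffding, 1963). A second union bound shows that, with probability at least $1-\delta$,

$$|\widehat H(t)-W(t)-\mathrm{FCP}(t)|\le e_\delta\qquad\text{for all }t\in\mathcal T.\tag{16}$$

Since $W\ge0$, part 1 follows. Under Assumption 3.1, the same argument applies conditionally on the unordered pool.

**Conservatism.** Fix one item and condition on all the others. The event $\{\widehat R_i=j,R_i=j'\}$ is a rectangle for $(X_i,U_i)$. Each side length is a uniform spacing with second moment $2/(N(N+1))$. By $c\le L$ and Cauchy–Schwarz, the event has unconditional probability at most $2L/N^2$.

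For RA and fixed $t$, the interval $A_i(t)$ depends only on $\widehat R_i$. Each function $p_A-\mathbb I\{\cdot\notin A\}$ is nonnegative and has variation at most 32. Since $u_{j'}\in[(j'-1)/N,j'/N]$, its average over $u_1,\dots,u_N$ exceeds its integral by at most $32/N$. Therefore

$$\mathbb EW(t)\le2L\Big(\frac\pi{d+1}+\frac{32}N\Big).$$

When $K\ge n^6$ and $m\ge n^3$, (3) gives $e_\delta\le C_\delta/n\le C_\delta\rho$. Lemma A.1 and Markov's inequality then provide $C_1=C_1(L,\delta)$ such that, for each fixed $t$, with probability at least $1-\delta$,

$$W(t)+|\mathrm{FCP}(t)-H(t)|+2e_\delta\le C_1\rho.\tag{17}$$

If $C_1\rho\ge\alpha$, the claimed lower bound on the FCP is trivial. Otherwise, let $t_1$ be the first grid point with $H(t_1)\le\alpha-C_1\rho$. It exists and is positive, because $H(1)=0$ and $H(0)=1$. The Lipschitz bound gives $H(t_1)\ge\alpha-C_1\rho-2L/n$.

Suppose (16) holds and (17) holds at $t_1$. Then $\widehat H(t_1)+e_\delta\le\alpha$, so $T_C\le t_1$. Consequently,

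$$\mathrm{FCP}(T_C)\ge\mathrm{FCP}(t_1)\ge\alpha-(2C_1+2L)\rho.\qquad\square$$

### A.7 The limiting error of pooled DCR

*Proof of Proposition 4.4.* Use $c_+$ from (11), with $c_0\equiv1$, $\ell=1$, and $\varepsilon=1-1/L$. This law belongs to $\mathcal P_L$, and $1-t_0=\sqrt\alpha$. Put

$$M=b\sqrt n,\qquad t_1=t_0+\frac\gamma{4LM},$$

where $b\ge M_0$ will be chosen below. For large $n$, the values $v=x+t_1$ with $a(x)>0$ lie in a fixed compact subset of $(0,1)$. Constants $C$ below do not depend on $n$ or $b$.

Fix $n$ and let $K,m\to\infty$. The normalized reference laws converge to the laws of the order statistics $U'_{(r)}$ of $n$ auxiliary uniforms, and $\max_i|\widehat R_i/N-X_i|\to0$ in probability. By continuity of the beta CDFs and the law of large numbers across lists, $1-G(t_1)$ converges in probability to

$$\overline G=\iint f_x(u)c_+(x,u)\,du\,dx,\qquad f_x(u)=\sum_rb_{r,n}(u)\Pr\{|U'_{(r)}-x|>t_1\}.$$

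The term $c_0\equiv1$ contributes exactly $(1-t_1)^2$, because a uniformly chosen order statistic is uniform.

On the support of $a$ we have $x<t_1$, so the coefficients of $f_x$ are $\Pr\{U'_{(r)}>v\}$. Their successive differences are $\pi_r=\Pr\{\mathrm{Binomial}(n,v)=r\}$. Thus $f_x$ is nondecreasing, takes values in $[0,1]$, and satisfies

$$f_x''=(n-1)\sum_{r=1}^{n-2}(\pi_{r+1}-\pi_r)\beta_{r,n-2}.$$

The binomial probabilities are unimodal with maximum at most $C/\sqrt n$. Hence $\|f_x''\|_1\le C\sqrt n$.

The function $\phi_x(s)=f_x(F(s))w(s)$ has second derivative $f_x''(F)w^3+3f_x'(F)ww'+f_x(F)w''$. Therefore

$$\|\phi_x''\|_1\le\|f_x''\|_1+3\|w'\|_\infty+\|w''\|_1\le C\sqrt n.$$

The perturbation in (11) contributes $\int a(x)\int\phi_x(s)\sin(2\pi M(s-s(x)))\,ds\,dx$ to $\overline G$. Two integrations by parts bound its absolute value by $C\sqrt n/M^2$. Since $(1-t_1)^2\le\alpha-\sqrt\alpha\,(t_1-t_0)$, we obtain

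$$\overline G\le\alpha-\frac{\gamma\sqrt\alpha}{4Lb\sqrt n}+\frac C{b^2\sqrt n}.$$

Fix $b$ so that the last term is at most half the magnitude of the middle term. For all large $n$, we then have $\overline G<\alpha-1/n$. Thus $G(t_1)\ge q$, and so $T_D\le t_1$, with probability tending to one.

By (12) and the Lipschitz bound, $H_+(t_1)\ge\alpha+\gamma/(2M)$. Lemma A.1 now gives

$$\mathrm{FCP}(T_D)\ge\mathrm{FCP}(t_1)\ge\alpha+\frac\gamma{3b\sqrt n}$$

with probability tending to one. □
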